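# Model-Free Variable Selection with Compressible Quantile Gradients in Ultrahigh Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** A variable is informative when some conditional quantile function has a non-zero partial derivative with respect to it. We ask when such variables can be found if the dimension $p$ may be nearly exponential in the sample size $n$. Suppose that the quantile gradient lies in the unit $\ell_q$ ball at every point and level. Its large coordinates may change with the point and the level, and none need vanish. We prove that uniformly consistent selection is possible if and only if $q<1$. For $q<1$, the smallest detectable effect is $\{\log(n/\log p)\}^{1-1/q}$, up to an iterated-logarithm factor. At the Lasso exponent $q=1$, it stays bounded away from zero once $p$ exceeds a multiple of $\log n$. If at most $s$ partial derivatives are non-zero at each point, consistency is possible if and only if $s=o\{\log(n/\log p)\}$, however many variables are informative. The upper bounds allow dependent variables and need no second derivatives, error density or moments. They follow from dimension-free anti-concentration and entropy bounds for functions with compressible gradients.

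*Key words and phrases:* Conditional independence, learning gradients, metric entropy, minimax rate, quantile regression, variable selection, weak sparsity.

## 1. Introduction

Many studies record far more variables than observations, with no credible model for the response. A variable may act on the location, the spread or a tail of the response, and it may act only in combination with others. It is therefore important to know what kind of sparsity makes variable selection possible without a model.

One line of work measures relevance by partial derivatives (Ye and Xie (2012); Rosasco et al. (2013); Yang, Lv and Wang (2016)). He, Wang and Lv (2018) applied a group Lasso penalty to the gradients of many conditional quantile functions, so that the target becomes conditional independence. Their theory is for fixed dimension, and they left diverging dimension open. Later results allow diverging dimension for mean functions in a reproducing kernel Hilbert space (He, Wang and Lv (2021)). Screening and forward selection also reach high dimensions (Fan and Lv (2008); He, Wang and Hong (2013); Azadkia and Chatterjee (2021)), but require the informative variables to reveal themselves one at a time.

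Another line of work assumes that the regression function depends on one small set of variables. Comminges and Dalalyan (2012) showed that, over Sobolev-type classes, this set can in general be recovered only when its size is $O(\log n)$. Less is known when relevance changes with the location. Miller and Hall (2010) selected variables locally in fixed dimension. Ausset, Clémençon and Portier (2021) estimated a gradient that is sparse at a given point, at the rate $n^{-1/(4+p)}$. Xu, Ghosh and Tan (2026) obtained prediction rates for functions that are sparse on each piece of a finite partition. These notions of sparsity all involve exact zeros. In linear models, by contrast, it is enough that the coefficients lie in an $\ell_q$ ball with $q\le1$ (Raskutti, Wainwright and Yu (2011)).

We develop the model-free counterpart of that weak sparsity theory. We assume that the gradient of each quantile function is bounded in $\ell_1$ and is, at each point, within $\varepsilon$ of some $s$-sparse vector. We show that $\varepsilon^{-O(s)}\log p$ observations then determine the conditional distribution to accuracy $O(\varepsilon)$, uniformly over the whole cube. Every variable with a larger effect at even one point is selected, and no uninformative variable is. The exponent is optimal up to a constant factor. For $\ell_q$ balls, the boundary between possible and impossible lies exactly at $q=1$.

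The main tool is a structure theorem. A function with a compressible gradient is close to its maximum with a probability that does not depend on $p$, and it is uniformly close to a function of boundedly many variables. Friedgut (1998) and Austin (2016) obtained approximation by few variables *in the mean* under $\ell_1$-type conditions, under which uniform approximation fails. The closest uniform results concern Boolean functions of low sensitivity. These depend on boundedly many variables (Simon (1983)) and are determined by their values on a small Hamming ball (Gopalan et al. (2016)). Our Lemma 1 is a continuous and approximate analogue of the latter fact.

Section 2 describes the problem and the procedure, and Section 3 states the results. Section 4 gives examples, and Section 5 a summary. All proofs are in the Appendix.

## 2. Methodology

### 2.1. Informative variables and their effects

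Let $(x_i,y_i)$, $i=1,\ldots,n$, be independent copies of $(X,Y)$, where $Y\in\mathbb R$ and $X=(X^1,\ldots,X^p)\in\mathcal X=[0,1]^p$, with $p\ge2$. Let $F_x$ be the conditional distribution function of $Y$ given $X=x$, and let $Q_\tau(x)=\inf\{t:F_x(t)\ge\tau\}$. For $B\subset\{1,\ldots,p\}$, the point $(u_B,x_{-B})$ takes its coordinates in $B$ from $u$ and the others from $x$.

We compare distribution functions in the Lévy metric,
$$d(F,G)=\min\{r\ge0: F(t)\le G(t+r)+r\ \text{ and }\ G(t)\le F(t+r)+r\ \text{ for all } t\}.$$
The *effect* of a set $B$ of variables is
$$\omega(B)=\sup\{d(F_x,F_{x'}): x_{-B}=x'_{-B}\},$$
and we write $\omega(l)$ for $\omega(\{l\})$. The true active set is $\mathcal A^*=\{l:\omega(l)>0\}$.

When all quantile functions are continuously differentiable, $\omega(l)=0$ if and only if $\partial_lQ_\tau\equiv0$ for all $\tau$. Under Assumption 1 below, this is equivalent to $Y\perp\!\!\!\perp X^l\mid X^{-l}$. Thus $\mathcal A^*$ is the target of He, Wang and Lv (2018). Because $\omega$ is a supremum, a lower bound on $\omega(l)$ is a weak signal condition: it concerns a single pair of points.

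### 2.2. Proposed formulation

For $v\in\mathbb R^p$, let $\sigma_s(v)=\min_{|S|\le s}\sum_{l\notin S}|v_l|$. For an integer $s\ge1$ and $0<\varepsilon\le1/2$, let
$$\mathcal G(s,\varepsilon)=\big\{f\in C^1(\mathcal X):\ \|\nabla f(x)\|_1\le1\ \text{ and }\ \sigma_s\{\nabla f(x)\}\le\varepsilon\ \text{ for all }x\big\}.$$
The $s$ leading coordinates may depend on $x$. Every member of this class is 1-Lipschitz for the $\ell_\infty$ distance. If $\|v\|_q\le1$ with $0<q<1$, all but the $s$ largest entries of $v$ are at most $s^{-1/q}$ in absolute value. This gives Stechkin's inequality,
$$\|v\|_1\le1,\qquad \sigma_s(v)\le s^{1-1/q}. \tag{2.1}$$

Let $\mathcal N$ be a maximal subset of $\{f\in\mathcal G(s,\varepsilon):f(0)=0\}$ whose members are more than $10\varepsilon$ apart in supremum norm. It is finite by the Arzelà–Ascoli theorem. Every member of $\mathcal G(s,\varepsilon)$ is within $10\varepsilon$ of $c+f$, for some $c\in\mathbb R$ and $f\in\mathcal N$.

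In the spirit of Yatracos (1985), we check a candidate on the regions where two candidates disagree most. Let $\mathcal E$ be the collection of sets
$$E_{f,f'}=\{x:(f-f')(x)\ge\max(f-f')-8\varepsilon\},\qquad f,f'\in\mathcal N.$$
Let $\widehat G_{f,E}$ be the empirical distribution function of the residuals $y_i-f(x_i)$ with $x_i\in E$. A pair $(c,f)\in\mathbb R\times\mathcal N$ is *feasible at level $\tau$* if
$$\widehat G_{f,E}(c-11\varepsilon)\le\tau+\varepsilon\quad\text{and}\quad\widehat G_{f,E}(c+11\varepsilon)\ge\tau-\varepsilon\qquad\text{for all }E\in\mathcal E. \tag{2.2}$$

### 2.3. Selection algorithm

**Algorithm 1.** Given $s$ and $\varepsilon$, set $\delta=40\varepsilon$, $m=\lceil1/\varepsilon\rceil$ and $\tau_j=(j-1/2)/m$.

1. For $j=1,\ldots,m$, choose a pair $(c,f)$ feasible at level $\tau_j$, and set $\widehat Q_{\tau_j}=c+f$. If there is none, or if some $E$ contains no observation, set $\widehat Q_{\tau_j}=0$.
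2. Set $\widehat F_x(t)=m^{-1}\sum_jI\{\widehat Q_{\tau_j}(x)\le t\}$, and define $\widehat\omega$ from $\widehat F$ as $\omega$ is defined from $F$.
3. Let $J_j$ be a smallest set such that changing the coordinates outside $J_j$ changes $\widehat Q_{\tau_j}$ by at most $13\varepsilon$.
4. Return the screened set $\widehat J=\bigcup_jJ_j$ and the selected set $\widehat{\mathcal A}=\{l:\widehat\omega(l)>2\delta\}$.

The search over $\mathcal N$ is exhaustive. The algorithm serves to determine what is statistically possible, and is not computationally practical.

## 3. Asymptotic Consistencies

We first state the structure theorem, then the guarantees for Algorithm 1, and then their optimality.

**Assumption 1.** *There is $b\in(0,1]$ such that, for every $l$ and every measurable $h\ge0$,*
$$\mathbb E\,h(X)\ge b\,\mathbb E\int_0^1h(u_l,X_{-l})\,du_l .$$

**Assumption 2.** *$Q_\tau\in\mathcal G(s,\varepsilon)$ for all $\tau\in\mathcal T=[\varepsilon/4,1-\varepsilon/4]$.*

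Assumption 1 holds if the conditional density of each variable given the others is at least $b$. The design is otherwise unknown and arbitrary. In Assumption 2, any other bound on $\|\nabla Q_\tau\|_1$ reduces to the bound one by rescaling $Y$. No modulus of continuity is imposed on the gradient.

**Theorem 1.** *There is an absolute constant $c_1$ for which the following hold.*

*(a) Under Assumption 1, if $g=f-f'$ with $f,f'\in\mathcal G(s,\varepsilon)$, then*
$$P\{g(X)\ge\max g-8\varepsilon\}\ge(b\varepsilon^2/80)^{4s}.$$

*(b) For every $f\in\mathcal G(s,\varepsilon)$ there is a set $J$ with $|J|\le\varepsilon^{-c_1s}$ such that $|f(x)-f(x')|\le13\varepsilon$ whenever $x_J=x'_J$.*

*(c) $\log|\mathcal N|\le\varepsilon^{-c_1s}\log p$.*

The bounds in (a) and (b) do not involve $p$. Part (a) says that a difference at one point is necessarily visible on a set of non-negligible probability. This permits inference at points that are far from every observation.

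For $k\ge1$, let $\eta_k=\sup_{\tau\in\mathcal T,\,x}\sigma_k\{\nabla Q_\tau(x)\}$.

**Theorem 2.** *There is an absolute constant $c_2\ge1$ with the following property. Suppose that Assumptions 1 and 2 hold, that $0<\alpha<1$, and that*
$$n\ge(b\varepsilon)^{-c_2s}\log(p/\alpha). \tag{3.1}$$
*Then, with probability at least $1-\alpha$:*

*(a) $\sup_{x\in\mathcal X}d(\widehat F_x,F_x)\le\delta$;*

*(b) $\{l:\omega(l)>4\delta\}\subset\widehat{\mathcal A}\subset\mathcal A^*$;*

*(c) $\widehat{\mathcal A}\subset\widehat J$, $\ |\widehat J|\le\varepsilon^{-c_2s}$, and $\omega(\widehat J^{\,c})\le3\delta$;*

*(d) $\omega(\widehat{\mathcal A}^{\,c})\le\inf_{k\ge1}(9k\delta+2\eta_k)$.*

In particular, $\widehat{\mathcal A}=\mathcal A^*$ when every informative variable has effect above $4\delta$. Parts (c) and (d) need no signal condition. They bound the *joint* effect of all discarded variables, and so cover variables that matter only in combination. If the gradients lie in the unit $\ell_q$ ball with $q<1$, the bound in (d) is $O(\delta^{1-q})$, by (2.1) with $k=\lceil\delta^{-q}\rceil$.

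To discuss optimality, say that a selector has *resolution* $r$ over a class $\mathcal P$ of distributions if
$$P\big[\{l:\omega(l)\ge r\}\subset\widehat{\mathcal A}\subset\mathcal A^*\big]\ge3/4\qquad\text{for every }P\in\mathcal P.$$
Let $r_n(\mathcal P)$ be the infimum of the resolutions of all selectors. Uniformly consistent selection means that $r_n(\mathcal P)\to0$.

We consider two families of classes. Both satisfy Assumption 1 with a fixed $b$, and have $Q_\tau\in C^1(\mathcal X)$ for all $\tau\in(0,1)$.

- In $\mathcal P_q$, $\|\nabla Q_\tau(x)\|_q\le1$ for all $x$ and $\tau$.
- In $\mathcal P_{0,s}$, each $\nabla Q_\tau(x)$ has $\ell_1$ norm at most one and at most $s$ non-zero entries.

**Theorem 3.** *Let $R=n/\log p\ge16$ and $p\ge\max(32,2\lceil\log_2R\rceil)$.*

*(a) If $0<q<1$, there are positive constants $c_3,c_4$, depending only on $q$ and $b$, such that*
$$c_3(\log R)^{1-1/q}\le r_n(\mathcal P_q)\le c_4\left(\frac{\log R}{\log\log R}\right)^{1-1/q}.$$

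*(b) If $q\ge1$, then $r_n(\mathcal P_q)\ge1/65$.*

*(c) If $p\ge2s$, then, for an absolute constant $c_5$,*
$$\frac1{45}R^{-1/(s+1)}\le r_n(\mathcal P_{0,s})\le\frac{c_5}{b}R^{-1/(c_2s)}.$$

Thus, in this range of $p$ and with $\log p=o(n)$, uniformly consistent selection over $\mathcal P_q$ is possible if and only if $q<1$. Over $\mathcal P_{0,s}$, it is possible if and only if $s=o(\log R)$.

The lower bounds already hold for a uniform design with Gaussian errors. The one in (b) holds even under the stronger constraint $\sum_l\|\partial_lQ_\tau\|_\infty\le1$. Hence a group Lasso ball in the supremum norm does not permit model-free selection in high dimension.

## 4. Examples

**Example 1.** Divide $[0,1]^{s-1}$ into $2^{s-1}$ cubes of side $1/2$, with centers $u_j$. Let $\phi_j$ be the function $\min\{1,(2-12\|u-u_j\|_\infty)_+\}$, mollified at $\ell_\infty$ radius $1/12$. Let
$$Y=\frac1{13}\sum_{j=1}^{2^{s-1}}\phi_j(X^1,\ldots,X^{s-1})\,X^{s-1+j}+\xi,$$
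where $\xi\sim N(0,1)$ is independent of $X$, and $X$ satisfies Assumption 1. This distribution is in $\mathcal P_{0,s}$. It has $s-1+2^{s-1}$ informative variables, each with effect at least $1/65$ by (A.4) below.

Theorem 2, with a fixed small $\varepsilon$, recovers them exactly for $s$ up to a constant multiple of $\log R$. The number of variables recovered is then a positive power of $n/\log p$. The logarithmic limit on sparsity thus concerns the number of variables acting at one point, and the total can be much larger.

**Example 2.** The function $f(x)=\min_lx_l$ is 1-Lipschitz, and its gradient is 1-sparse almost everywhere. Under the uniform design, $P\{f(X)\ge\max f-8\varepsilon\}=(8\varepsilon)^p$ for $\varepsilon<1/8$. Hence continuity of the gradient cannot be dropped from Theorem 1.

The average $p^{-1}\sum_lx_l$ is smooth and has $\|\nabla f\|_1=1$. It violates the conclusions of Theorem 1(a) and (b) for small $\varepsilon$ and large $p$. Hence the bound on $\sigma_s$ cannot be dropped either.

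## 5. Summary

Pointwise compressibility of the quantile gradients suffices for model-free variable selection in ultrahigh dimension. On the $\ell_q$ scale, the condition $q<1$ is both necessary and sufficient.

Several questions remain. The bounds in Theorem 3(a) differ by a power of $\log\log R$, and the exponents in Theorem 3(c) agree only up to a constant factor. The procedure needs a valid pair $(s,\varepsilon)$ as input. We have not obtained a computationally efficient method with the same guarantees.

## Appendix: technical proofs

### I.1 Two lemmas

The first lemma says that every value of a function is nearly attained within a few coordinate changes of every point.

**Lemma 1.** *Let $g\in C^1(\mathcal X)$ satisfy $\sigma_k(\nabla g)\le\eta$ everywhere. For any $x,z\in\mathcal X$ there is $w\in\mathcal X$ with $|g(w)-g(x)|\le2\eta$ that differs from $z$ in at most $2k$ coordinates. Moreover, $w_l=z_l$ whenever $x_l=z_l$.*

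*Proof.* Fix an integer $N$, and take $2N$ steps starting from $x$. At each step, freeze a set of at most $k$ coordinates that attains $\sigma_k(\nabla g)$ at the current point. Move every other coordinate $l$ toward $z_l$ by $1/N$, or by the remaining distance if that is smaller.

By the mean value theorem, one step changes $g$ by at most $(\eta+\rho_N)/N$, where
$$\rho_N=\sup\{\|\nabla g(u)-\nabla g(u')\|_1:\|u-u'\|_\infty\le1/N\}.$$
The endpoint $w_N$ therefore satisfies $|g(w_N)-g(x)|\le2(\eta+\rho_N)$.

A coordinate that has not reached its target was moved fewer than $N$ times, so it was frozen more than $N$ times. There are at most $2Nk$ freezes in all. Hence $w_N$ differs from $z$ in at most $2k$ coordinates. Coordinates with $x_l=z_l$ never move.

These two properties define a closed set, and $\rho_N\to0$ by uniform continuity. Any limit point of $(w_N)$ is as required. ∎

Let $U$ have independent coordinates with density $\kappa(u)=30u^2(1-u)^2$ on $[0,1]$. For a bounded measurable $h$ on $\mathcal X$, define
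$$Kh(x)=\mathbb E\,h\{(1-\varepsilon)x+\varepsilon U\}.$$
This averages $h$ over points within $\ell_\infty$ distance $\varepsilon$ of $x$. Extended by zero, $\kappa$ is continuously differentiable on $\mathbb R$. Hence $\partial_BKh$ exists and is continuous for every set $B$, where $\partial_B=\prod_{l\in B}\partial_l$.

Suppose that $w$ agrees with $z$ outside $S$. The fundamental theorem of calculus, applied in each coordinate of $S$, gives the anchored expansion (see Kuo et al. (2010))
$$Kh(w)=\sum_{B\subset S}h_B^z(w_B),\qquad h_B^z(w_B)=\int_{z_B}^{w_B}\partial_BKh(u_B,z_{-B})\,du_B. \tag{A.1}$$
The integrals are oriented, and $h^z_\emptyset=Kh(z)$. We have $|h_B^z|\le T_Bh(z)$, where
$$T_Bh(z)=\int_{[0,1]^B}|\partial_BKh(u_B,z_{-B})|\,du_B .$$

**Lemma 2.** *Under Assumption 1, for every $k\ge1$,*
$$\mathbb E\sum_{|B|\le k}\{T_Bh(X)\}^2\le\left(\frac{40}{b\varepsilon^2}\right)^k\mathbb E\,K(h^2)(X).$$

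*Proof.* The scores $V_l=\kappa'(U_l)/\kappa(U_l)$ are independent, with mean zero and variance $\int_0^1120(1-2u)^2du=40$. Differentiating the kernel gives
$$\partial_BKh(x)=\left(-\frac{1-\varepsilon}{\varepsilon}\right)^{|B|}\mathbb E\Big[h\{(1-\varepsilon)x+\varepsilon U\}\prod_{l\in B}V_l\Big].$$
The variables $40^{-|B|/2}\prod_{l\in B}V_l$ are orthonormal. By Bessel's inequality, for every $x$,
$$\sum_B(\varepsilon^2/40)^{|B|}\{\partial_BKh(x)\}^2\le K(h^2)(x). \tag{A.2}$$
The Cauchy–Schwarz inequality and $|B|$ applications of Assumption 1 give
$$\mathbb E\{T_Bh(X)\}^2\le b^{-|B|}\,\mathbb E\{\partial_BKh(X)\}^2.$$
Sum over $|B|\le k$ and apply (A.2). ∎

### I.2 Proof of Theorem 1

A difference $g$ of two members of $\mathcal G(s,\varepsilon)$ is 2-Lipschitz and satisfies $\sigma_{2s}(\nabla g)\le2\varepsilon$. For such a $g$, Lemma 1 changes at most $4s$ coordinates, with error at most $4\varepsilon$.

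**(a)** Let $M=\max g$ and $h=I(g\ge M-6\varepsilon)$. Fix any $z$. Lemma 1 gives a point $w$ with $g(w)\ge M-4\varepsilon$ that differs from $z$ in at most $4s$ coordinates. By the Lipschitz property, $Kh(w)=1$. Then (A.1) and the Cauchy–Schwarz inequality yield
$$1\le2^{4s}\sum_{|B|\le4s}\{T_Bh(z)\}^2.$$
Put $z=X$ and take expectations. By Lemma 2,
$$1\le\{80/(b\varepsilon^2)\}^{4s}\,\mathbb E\,K(h^2)(X).$$
The Lipschitz property also gives $K(h^2)\le I(g\ge M-8\varepsilon)$, and (a) follows.

**(b)** Call $B$ *effective* if $|B|\le2s$ and $f(x)-f(x')>11\varepsilon$ for some $x,x'$ that agree outside $B$. For such $B,x,x'$, consider
$$g(u)=f(x_B,u_{-B})-f(x'_B,u_{-B}).$$
This is a difference of two members of $\mathcal G(s,\varepsilon)$, and $\max g>11\varepsilon$.

Let $Z,Z'$ be independent and uniform on $\mathcal X$. By (a) with $b=1$, we have $g(Z)\ge3\varepsilon$ with probability at least $\mu_1=(\varepsilon^2/80)^{4s}$. Independently, $Z_B$ and $Z'_B$ lie within $\ell_\infty$ distance $\varepsilon$ of $x_B$ and $x'_B$, respectively, with probability at least $\varepsilon^{4s}$. When both events occur, $f(Z)-f(Z'_B,Z_{-B})\ge\varepsilon$. Thus
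$$\varepsilon^{4s+1}\mu_1\le\mathbb E|f(Z)-f(Z'_B,Z_{-B})|\le\sum_{l\in B}\int_{\mathcal X}|\partial_lf|,$$
where the last inequality follows by replacing one coordinate at a time.

Since $\sum_l\int|\partial_lf|\le1$, a maximal family of disjoint effective sets has at most $(\varepsilon^{4s+1}\mu_1)^{-1}$ members. Its union $J$ satisfies $|J|\le\varepsilon^{-c_1s}$ for a suitable $c_1$.

Now let $x_J=x'_J$. Lemma 1 gives $w$ with $|f(w)-f(x)|\le2\varepsilon$ that differs from $x'$ on a set of at most $2s$ coordinates disjoint from $J$. By maximality this set is not effective. Hence $|f(w)-f(x')|\le11\varepsilon$, which proves (b).

**(c)** Let $k=4s$, $W=(40/\varepsilon^2)^k$, $\theta=\varepsilon2^{-k}$ and $H=2W/\theta^2$. Each $f\in\mathcal N$ satisfies $|f|\le1$. By Lemma 2 and Markov's inequality, a uniform random point $z$ satisfies
$$\sum_{|B|\le k}\{T_Bf(z)\}^2\le2W$$
with probability at least $1/2$. We can therefore fix one $z$ for which this holds for all $f$ in a subset $\mathcal N'$ with $|\mathcal N'|\ge|\mathcal N|/2$.

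For $f\in\mathcal N'$, call $B$ *heavy* if $|B|\le k$ and $T_Bf(z)>\theta$. There are at most $H$ heavy sets. Let $\Gamma=\varepsilon\mathbb Z\cap[0,1]$, so that $|\Gamma|\le2/\varepsilon$. The *record* of $f$ lists its heavy sets and, for each heavy $B$, the integers $\lfloor f_B^z(w_B)/\theta\rfloor$ for all $w_B\in\Gamma^B$. Since $|f_B^z|/\theta\le\sqrt H$, the number of possible records is at most
$$\Big\{1+(p+1)^k\,(2\sqrt H+2)^{(2/\varepsilon)^k}\Big\}^{H}.$$
The logarithm of twice this number is at most $\varepsilon^{-c_1s}\log p$ for a suitable $c_1$. It remains to show that the record determines $f$.

Suppose that $f,f'\in\mathcal N'$ have the same record. Let $w$ agree with $z$ outside a set $S$ with $|S|\le k$, and let $w_S\in\Gamma^S$. Corresponding terms in the expansions (A.1) of $Kf(w)$ and $Kf'(w)$ differ by at most $2\theta$, whether or not they are heavy. Hence $|Kf(w)-Kf'(w)|\le2\varepsilon$, and so $|f(w)-f'(w)|\le4\varepsilon$.

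Rounding to $\Gamma$ shows that $|f-f'|\le6\varepsilon$ at every point that differs from $z$ in at most $k$ coordinates. Lemma 1 then gives $\|f-f'\|_\infty\le10\varepsilon$. Since $\mathcal N$ is separated, $f=f'$. ∎

### I.3 Proof of Theorem 2

*Step 1: the residual distributions.* By Theorem 1(a), every $E\in\mathcal E$ has probability at least $\mu=(b\varepsilon^2/80)^{4s}$. Let
$$G_{f,E}(t)=P\{Y-f(X)\le t\mid X\in E\}.$$
Let $\Omega$ be the event that every $E\in\mathcal E$ contains an observation and that $\|\widehat G_{f,E}-G_{f,E}\|_\infty\le\varepsilon$ for all $f\in\mathcal N$ and $E\in\mathcal E$.

By the Chernoff bound, $E$ contains fewer than $n\mu/2$ observations with probability at most $e^{-n\mu/8}$. Given which observations fall in $E$, their residuals are independent with distribution function $G_{f,E}$. An empirical distribution function based on $N$ observations has uniform error above $\varepsilon$ with probability at most $2e^{-2N\varepsilon^2}$ (Massart (1990)). Therefore
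$$P(\Omega^c)\le3|\mathcal N|^3\exp(-n\mu\varepsilon^2/8).$$
By Theorem 1(c) and (3.1), this is at most $\alpha$ when $c_2$ is large enough. We work on $\Omega$ from now on.

*Step 2: feasible pairs exist.* Each $\tau=\tau_j$ lies in $\mathcal T$. Choose $(c,f)$ with $\|c+f-Q_\tau\|_\infty\le10\varepsilon$. Then $c+f-11\varepsilon<Q_\tau<c+f+11\varepsilon$ everywhere. Hence
$$G_{f,E}(c-11\varepsilon)\le\tau\le G_{f,E}(c+11\varepsilon)$$
for every $E$, and (2.2) holds.

*Step 3: feasible pairs are accurate.* Let $(c,f)$ be feasible at $\tau=\tau_j$.

Suppose that $\tau<1-4\varepsilon$, so that $\tau+3\varepsilon\in\mathcal T$. Choose $(c',f')$ with $\|c'+f'-Q_{\tau+3\varepsilon}\|_\infty\le10\varepsilon$. If $\max(c+f-c'-f')>29\varepsilon$, then on $E=E_{f,f'}$,
$$c+f-11\varepsilon>c'+f'+10\varepsilon\ge Q_{\tau+3\varepsilon}.$$
This gives $G_{f,E}(c-11\varepsilon)\ge\tau+3\varepsilon$, which contradicts (2.2) on $\Omega$.

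Suppose next that $\tau>4\varepsilon$, and choose $(c',f')$ within $10\varepsilon$ of $Q_{\tau-3\varepsilon}$. If $\max(c'+f'-c-f)>29\varepsilon$, then $c+f+11\varepsilon<Q_{\tau-3\varepsilon}$ on $E=E_{f',f}$. This gives $G_{f,E}(c+11\varepsilon)\le\tau-3\varepsilon$, again a contradiction.

Consequently, on all of $\mathcal X$,
$$\widehat Q_{\tau_j}\le Q_{\tau_j+3\varepsilon}+\delta\ \ \text{ if }\tau_j<1-4\varepsilon,\qquad\quad \widehat Q_{\tau_j}\ge Q_{\tau_j-3\varepsilon}-\delta\ \ \text{ if }\tau_j>4\varepsilon. \tag{A.3}$$

*Step 4: parts (a)–(c).* Recall that $Q_\tau(x)\le t$ if and only if $\tau\le F_x(t)$. By (A.3),
$$\tau_j<F_x(t-\delta)-4\varepsilon\ \Longrightarrow\ \widehat Q_{\tau_j}(x)\le t\ \Longrightarrow\ \tau_j\le F_x(t+\delta)+4\varepsilon.$$
Counting levels gives
$$F_x(t-\delta)-5\varepsilon\le\widehat F_x(t)\le F_x(t+\delta)+5\varepsilon,$$
which proves (a). Hence $|\widehat\omega(B)-\omega(B)|\le2\delta$ for every $B$, and (b) follows.

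By Theorem 1(b), $|\widehat J|\le m\varepsilon^{-c_1s}\le\varepsilon^{-c_2s}$. If $x$ and $x'$ agree on $\widehat J$, corresponding atoms of $\widehat F_x$ and $\widehat F_{x'}$ differ by at most $13\varepsilon$. Thus $\widehat\omega(\widehat J^{\,c})\le13\varepsilon<\delta$, which gives the rest of (c).

*Step 5: part (d).* Let $x$ and $x'$ agree on $\widehat{\mathcal A}$, and fix $k\ge1$. Take $t$ with $F_x(t)\ge\varepsilon/4$, and set $\tau=\min\{F_x(t),1-\varepsilon/4\}$. Then $\tau\in\mathcal T$ and $Q_\tau(x)\le t$.

Lemma 1 gives $w$ with $Q_\tau(w)\le t+2\eta_k$ that differs from $x'$ in at most $2k$ coordinates, all outside $\widehat{\mathcal A}$. Each of these has effect at most $4\delta$ by (b), so $d(F_w,F_{x'})\le8k\delta$. Therefore
$$F_x(t)-\varepsilon/4\le F_w(t+2\eta_k)\le F_{x'}(t+2\eta_k+8k\delta)+8k\delta.$$
The inequality between the outer terms is trivial when $F_x(t)<\varepsilon/4$. Exchanging $x$ and $x'$ gives $d(F_x,F_{x'})\le9k\delta+2\eta_k$. ∎

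### I.4 Proof of Theorem 3

*Upper bounds.* Take $\alpha=1/4$. Since $\log(4p)\le2\log p$, condition (3.1) holds whenever $(b\varepsilon)^{-c_2s}\le R/2$. If Assumption 2 holds throughout the class, Theorem 2(b) then gives $r_n\le160\varepsilon$. Also $r_n\le1$ always, because $\omega\le1$.

For (c), take $\varepsilon=b^{-1}(R/2)^{-1/(c_2s)}$. If this exceeds $1/2$, use $r_n\le1$.

For (a), take $s=\lfloor c\log R/\log\log R\rfloor$ and $\varepsilon=s^{1-1/q}$, with $c=c(q,b)$ small. Assumption 2 holds by (2.1). For all $R$ above a constant depending on $q$ and $b$, we have $\varepsilon\le1/2$ and
$$c_2s\{\log(1/b)+(1/q-1)\log s\}\le\log(R/2).$$
Smaller values of $R$ are covered by enlarging $c_4$.

*Lower bounds.* Let $\Phi$ be the standard normal distribution function. For $0<a\le1$, we have $\Phi(4a/5)-\Phi(0)>a/5$. Taking $t=4a/5$ in the definition of $d$ shows that
$$d\{N(0,1),N(a,1)\}\ge a/5. \tag{A.4}$$

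Let $X$ be uniform. For an integer $0\le k\le p/2$, a number $h>0$ and $l=k+1,\ldots,p$, let $P_l$ be the model $Y=f_l(X)+\xi$ with independent $\xi\sim N(0,1)$, where
$$f_l(x)=a\,x_l\Big(1-\frac{x_1+\cdots+x_k}{kh}\Big)_+^2 .$$
The last factor is taken to be one if $k=0$. Under $P_l$, we have $\nabla Q_\tau=\nabla f_l$. This gradient is continuous and has at most $k+1$ non-zero entries. A simplex of side $kh$ in $\mathbb R^k$ has volume $(kh)^k/k!\le(eh)^k$, so
$$\sum_j\|\partial_jf_l\|_\infty\le a(1+2/h),\qquad\mathbb E f_l(X)^2\le a^2(eh)^k. \tag{A.5}$$

Under $P_l$, we have $\omega(l)\ge a/5$ by (A.4), and $l$ is the only informative index above $k$. A selector with resolution at most $a/5$ would therefore identify $l$ with probability at least $3/4$.

Suppose that $a^2(eh)^k\le1/(81R)$. The Kullback–Leibler divergence of the sample under $P_l$ from the sample under $Y=\xi$ is then
$$n\,\mathbb Ef_l(X)^2/2\le(\log p)/162.$$
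By Fano's inequality, any rule identifies $l$ with average probability at most
$$\frac{(\log p)/162+\log2}{\log(p/2)}<\frac12,$$
since $p\ge32$. Hence $r_n\ge a/5$ for every class that contains all the $P_l$. It remains to choose $k$, $h$ and $a$.

For (c), take $k=s-1$, $a=R^{-1/(s+1)}/9$ and $h=3a$. The first bound in (A.5) is $a+2/3\le1$, so $P_l\in\mathcal P_{0,s}$. The second is at most $a^2(9a)^{s-1}=1/(81R)$.

For (a) and (b), take $k=\lceil\log_2R\rceil$ and $h=1/6$. Let $a=(k+1)^{1-1/q}/13$ if $q<1$, and $a=1/13$ if $q\ge1$. The first bound in (A.5) is $13a$. For $q\ge1$, this gives $P_l\in\mathcal P_q$ directly. For $q<1$, Hölder's inequality gives
$$\|\nabla f_l\|_q\le(k+1)^{1/q-1}\cdot13a=1.$$
The second bound in (A.5) is at most $2^{-k}/169\le1/(81R)$. Since $k+1\le3\log R$, the stated lower bounds follow. ∎

## References

Ausset, G., Clémençon, S. and Portier, F. (2021). Nearest neighbour based estimates of gradients: sharp nonasymptotic bounds and applications. In *Proceedings of AISTATS*. arXiv:2006.15043.

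Austin, T. (2016). On the failure of concentration for the $\ell^\infty$-ball. *Israel Journal of Mathematics* **211**, 221-238.

Azadkia, M. and Chatterjee, S. (2021). A simple measure of conditional dependence. *The Annals of Statistics* **49**, 3070-3102.

Comminges, L. and Dalalyan, A. (2012). Tight conditions for consistency of variable selection in the context of high dimensionality. *The Annals of Statistics* **40**, 2667-2696.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *Journal of the Royal Statistical Society Series B* **70**, 849-911.

Friedgut, E. (1998). Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica* **18**, 27-35.

Gopalan, P., Nisan, N., Servedio, R., Talwar, K. and Wigderson, A. (2016). Smooth Boolean functions are easy: efficient algorithms for low-sensitivity functions. In *Proceedings of Innovations in Theoretical Computer Science*, 59-70.

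He, X., Wang, J. and Lv, S. (2018). Gradient-induced model-free variable selection with composite quantile regression. *Statistica Sinica* **28**, 1521-1538.

He, X., Wang, J. and Lv, S. (2021). Efficient kernel-based variable selection with sparsistency. *Statistica Sinica* **31**, 2123-2151.

He, X., Wang, L. and Hong, H. (2013). Quantile-adaptive model-free variable screening for high-dimensional heterogeneous data. *The Annals of Statistics* **41**, 342-369.

Kuo, F., Sloan, I., Wasilkowski, G. and Woźniakowski, H. (2010). On decompositions of multivariate functions. *Mathematics of Computation* **79**, 953-966.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *The Annals of Probability* **18**, 1269-1283.

Miller, H. and Hall, P. (2010). Local polynomial regression and variable selection. arXiv:1006.3342.

Raskutti, G., Wainwright, M. and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Transactions on Information Theory* **57**, 6976-6994.

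Rosasco, L., Villa, S., Mosci, S., Santoro, M. and Verri, A. (2013). Nonparametric sparsity and regularization. *Journal of Machine Learning Research* **14**, 1665-1714.

Simon, H. U. (1983). A tight $\Omega(\log\log n)$-bound on the time for parallel RAM's to compute nondegenerated Boolean functions. In *Foundations of Computation Theory*, 439-444. Springer.

Xu, Z., Ghosh, S. and Tan, Y. S. (2026). On the statistical optimality of optimal decision trees. arXiv:2603.05340.

Yang, L., Lv, S. and Wang, J. (2016). Model-free variable selection in reproducing kernel Hilbert space. *Journal of Machine Learning Research* **17**, 1-24.

Yatracos, Y. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *The Annals of Statistics* **13**, 768-774.

Ye, G. and Xie, X. (2012). Learning sparse gradients for variable selection and dimension reduction. *Machine Learning* **87**, 303-355.
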